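# Discretization of Bayesian networks: The graphs that admit boundedly many bins and the Ackermannian growth of the bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate independence; Bayesian networks; Data discretization; Mutual information; Regularity lemma

## Abstract

Grouping the values of each attribute into a few bins usually destroys the conditional independencies of a Bayesian network. We ask when they can be approximately restored by splitting the bins, so that the final number of bins depends neither on the distribution nor on the numbers of original values. A bin may be any set of values of a single attribute, all attributes are observed, and the error is measured by conditional mutual information. We prove that this is possible, to every accuracy, if and only if every two non-adjacent nodes of the graph are *d*-separated by at most one node. For such graphs the result extends to data that fit the graph only approximately. For every other graph, some networks require a number of bins that is a power of the number of original values. For each admissible graph the bound is primitive recursive, but every primitive recursive function is exceeded on some admissible graph with at most three parents per node. Finally, an example built on the non-planarity of $K_5$ shows that the criterion is no longer sufficient when some attributes are hidden.

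## 1. Introduction

A Bayesian network encodes conditional independence (CI) statements by a directed acyclic graph (DAG), from which they are read by *d*-separation [15]. These statements justify much of the practical use of the network. In feature selection, for instance, they identify the attributes that can be dropped without losing information about a decision.

Real data satisfy CI statements only approximately. Ślęzak [17] developed a framework for this situation, in which one number measures the inconsistency of a DAG with the data. That number bounds the degree of dependence in every statement obtained by *d*-separation. For mutual information, this and related bounds were also studied by Kenig and Suciu [9] and Kenig [8]. Reasoning with a DAG is therefore safe as long as its inconsistency is small.

Inconsistency is often introduced by the analyst. Attributes with many values are discretized before use, and conditioning on a bin is weaker than conditioning on a value. Even data that follow a DAG exactly may be far from it after discretization. Friedman and Goldszmidt [4] and Monti and Cooper [13] responded by choosing the bins together with the network. Hoessly [7] studied when merging values preserves a network exactly. To our knowledge, it has not been determined for which DAGs a small and approximately consistent discretization always exists.

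Putting all values into one bin satisfies every CI statement, and keeping all values apart changes nothing. We therefore start from a given discretization with $m$ bins per attribute, which records the distinctions that the user needs. We seek a refinement with inconsistency at most $\varepsilon$, whose number of bins depends only on the DAG, $m$ and $\varepsilon$.

We answer this question for all DAGs whose attributes are observed. Such refinements always exist exactly when every two non-adjacent attributes are *d*-separated by at most one attribute (Theorems 2 and 3). We then show that the necessary number of bins, although finite, has no primitive recursive bound valid for all these DAGs (Theorem 4).

The positive result is a regularity lemma. Its proof uses entropy increments as in Tao [18], an accuracy that depends on the partition as in Alon et al. [1], and conditioning on sampled labels as in correlation rounding [16]. For two-layer networks with independent roots, the closest results are the weak regularity lemma [5] and the counting lemma for linear hypergraphs [10]. Our distributions need not have bounded density with respect to a product measure, and splitting the bins of a parent creates new errors at that parent.

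The negative result uses the discrepancy of the inner product [2]. Theorem 4 is an analogue of the tower-type, wowzer-type and Ackermann-type lower bounds for regularity lemmas [6,3,14], with a different construction. In [14] the levels of the Ackermann hierarchy come from partitions of ever longer tuples. Here only the values of single attributes are partitioned.

Section 2 recalls approximate Bayesian networks, and Section 3 states the main results. Sections 4–6 contain the proofs. Section 7 treats hidden attributes, and Section 8 concludes.

## 2. Approximate Bayesian networks

Let $A$ be a set of $n$ attributes, each with finitely many values. Let $p$ be their joint distribution, for example the frequencies in a data table. We identify attributes with random variables and write $XY$ for $X\cup Y$. Logarithms are binary, and $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy.

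For a DAG $D$ on $A$, let $\pi(a)$ be the set of parents of $a$. Fix an ordering $a_1,\dots,a_n$ in which parents precede children, and put $A_i=\{a_1,\dots,a_{i-1}\}$. A *network on $D$* is a distribution of the form $\prod_a P(a\mid\pi(a))$.

**Definition 1.** The *inconsistency* of $D$ with $p$ is $\Delta_D(p)=\sum_a H(a\mid\pi(a))-H(A)$.

By the chain rule,

$$\Delta_D(p)=\sum_{i=1}^n I(a_i;A_i\mid\pi(a_i))=\min_P \mathrm{KL}(p\,\|\,P),\tag{1}$$

where $P$ ranges over the networks on $D$.

**Theorem 1** ([17]; see also [8, Theorem 4.3]). *If $Z$ d-separates $X$ from $Y$ in $D$, then $I(X;Y\mid Z)\le\Delta_D(p)$ for every $p$.*

We use four further standard facts.

- The set $Z$ *d*-separates $X$ from $Y$ if and only if it separates them in the moral graph of the smallest ancestral set containing $XYZ$ [11].
- A CI statement that holds in all networks on $D$ is a *d*-separation statement [12].
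- Total variation distance is at most $\sqrt{\mathrm{KL}}$, by Pinsker's inequality.
- For a bit $f$ and a random variable $V$, concavity of the binary entropy gives

$$H(f\mid V)\ge 1-\sum_v\bigl|\mathbb E[(-1)^f\mathbf 1_{V=v}]\bigr|.\tag{2}$$

## 3. Discretization and the order of a DAG

**Definition 2.** A *discretization* partitions the values of each attribute into *bins*. The *label* $\bar a$ is the bin containing the value of $a$. We write $\bar X$ for the labels of a set $X$, and $\bar p$ for the joint distribution of all labels. The *size* of a discretization is the largest number of bins of an attribute. A *refinement* is obtained by splitting bins.

Bins need not be intervals. With intervals, the problem has no bounded solution even for $x\leftarrow z\to y$. Indeed, let $z$ be uniform on $\{1,\dots,N\}$, and let both $x$ and $y$ equal its parity. By (2), any $M$ intervals leave $I(x;y\mid\bar z)\ge1-M/N$.

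**Definition 3.** Let $M_D(m,\varepsilon)$ be the least $M$ such that, for every network $P$ on $D$, every discretization of size at most $m$ has a refinement of size at most $M$ with $\Delta_D(\bar P)\le\varepsilon$. It is $\infty$ if no such $M$ exists.

**Definition 4.** The *order* of $D$ is the least $j$ such that every two non-adjacent attributes are *d*-separated by a set of at most $j$ attributes.

Statements with at most one conditioning attribute are familiar from structure learning [20]. Polytrees and complete DAGs have order at most one. So do two-layer DAGs with independent roots in which any two children share at most one parent. The diamond, with edges $y\to z_1\to x$ and $y\to z_2\to x$, has order two.

**Theorem 2.** *For all $n$, $m$ and $\varepsilon>0$ there is $M$ with the following property. Let $D$ be a DAG of order at most one on $n$ attributes, and let $p$ be any distribution. Then every discretization of size at most $m$ has a refinement of size at most $M$ with*

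$$\Delta_D(\bar p)\le(1+\varepsilon)\Delta_D(p)+\varepsilon .$$

*In particular, $M_D(m,\varepsilon)\le M$. For fixed $n$, one can take $M$ primitive recursive in $m$ and $\lceil1/\varepsilon\rceil$.*

By Theorem 1, all *d*-separation statements then hold for the discretized data up to the same bound. In particular, every Markov boundary remains an approximately sufficient set of features.

**Theorem 3.** *Let $D$ have order at least two. For every $\ell\ge1$ there are a network $P$ on $D$, with at most $4^\ell$ values per attribute, and a discretization of size two, all of whose refinements of size at most $M$ satisfy*

$$\Delta_D(\bar P)\ge 1-M2^{-\ell/2}.$$

*Hence $M_D(2,\varepsilon)=\infty$ for every $\varepsilon<1$.*

Define the Ackermann hierarchy by

$$F_0(t)=2^t,\qquad F_{r+1}(0)=1,\qquad F_{r+1}(t+1)=F_r(F_{r+1}(t)).$$

Thus $F_1$ is the tower function. Every primitive recursive function of $t$ is eventually smaller than some $F_r$.

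**Theorem 4.** *For every $r\ge0$ there are a DAG $D$ of order at most one, with at most three parents per node, and an integer $k$, such that*

$$M_D(k^{4t},k^{-2})\ge F_r(t)\qquad\text{for all }t\ge2 .$$

*Consequently, no primitive recursive function of $n$, $m$ and $\lceil1/\varepsilon\rceil$ bounds $M_D(m,\varepsilon)$ on all DAGs of order at most one.*

## 4. Graphs of order at most one

### 4.1. Local structure

A *trek* is a path without colliders. It has a top node, from which all its edges point away.

Fix an attribute $x$ and put $Z=\pi(x)$. Let $Y_x$ be the set of attributes other than $x$, its parents and its descendants. We say that $y\in Y_x$ *meets* $z\in Z$ if some trek between $y$ and $z$ contains no other element of $Z$. Consider two conditions:

- **(a)** Every $y\in Y_x$ meets at most one element of $Z$.
- **(b)** No element of $Z$ has both a parent in $Z$ and a parent outside $Z$.

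Under these conditions the parents of $x$ can jointly simulate $Y_x$ using only a common random seed, with no communication.

**Lemma 1.** *Suppose that (a) and (b) hold for $x$, and fix a network on $D$. There are a random seed $\rho$, independent of the attributes, and variables $\tilde y$ for $y\in Y_x$, such that:*

1. *each $\tilde y$ is a function of $\rho$ and of the element of $Z$ that $y$ meets, if there is one;*
2. *$(x,Z,(\tilde y)_{y\in Y_x})$ has the same distribution as $(x,Z,Y_x)$.*

**Proof.** Call $w\in Z$ a *gate* if it has a parent outside $Z$, and let $U_w$ be the set of its proper ancestors.

We claim that $U_w\cap Z=\emptyset$. Otherwise there is a directed path from some $z\in Z$ to $w$ with no interior node in $Z$. If the path is a single edge, then (b) fails. If it has an interior node, that node meets both $z$ and $w$, and (a) fails.

It follows that every element of $U_w$ meets $w$. By (a), the sets $U_w\cup\{w\}$ are pairwise disjoint. They are ancestral, so they are mutually independent. Together with $Z$ they contain all ancestors of $Z$.

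An element of $Z$ that is not a gate has all its parents in $Z$, so its factor in the network involves only $Z$. Hence, given $Z$, the blocks $U_w$ are independent, with distributions $P(U_w\mid w)$. Generate each block from $w$ and a separate part of the seed.

The remaining elements of $Y_x$ are not ancestors of $Z$, and their parents lie in $ZY_x$. Generate them in topological order from their parents, using their conditional distributions and further parts of the seed. The result has the conditional distribution of $Y_x$ given $Z$. Since $x$ is independent of $Y_x$ given $Z$, statement 2 follows.

The variable $\tilde y$ uses the value of $z$ only in two cases. In the first, there is a directed path from $z$ to $y$ containing no other element of $Z$. In the second, $z$ is a gate and there is a directed path, possibly trivial, from $U_z$ to $y$ that avoids $Z$. In both cases $y$ meets $z$, which gives statement 1. $\square$

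**Proposition 1.** *A DAG has order at most one if and only if (a) and (b) hold for every $x$. If (a) fails for $x$, then some $y\in Y_x$ meets two parents of $x$ through treks that share only $y$.*

**Proof.** Suppose that (a) fails. Choose $y$ and treks to distinct $z_1,z_2\in Z$ with the least total length. They share only $y$, since any other common node could replace $y$. Adding the edges $z_1\to x$ and $z_2\to x$ gives two internally disjoint treks between the non-adjacent attributes $y$ and $x$. A *d*-separating set must contain an interior node of each.

Suppose that (b) fails, so that $y\to w\leftarrow z$ with $w,z\in Z$ and $y\notin Z$. Then $y$ and $x$ are non-adjacent. A set that *d*-separates them must contain $w$, to block $y\to w\to x$. It must then also contain $z$, to block $y\to w\leftarrow z\to x$.

Conversely, assume (a) and (b) for all attributes. Name a non-adjacent pair $x,y$ so that $y\in Y_x$. Let $S$ be the set of parents of $x$ that $y$ meets, so $|S|\le1$. By Lemma 1, $y$ is independent of $x$ given $S$ in every network on $D$. Hence $S$ *d*-separates them. $\square$

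### 4.2. A regularity lemma

In Lemmas 2 and 3, the DAG $D$ has order at most one and the distribution is a network on $D$.

**Lemma 2.** *Let $Z=\pi(x)$ and $Y\subseteq Y_x$, and let every attribute of $YZ$ have at most $s$ bins. The bins of the attributes in $Z$ can be split, into at most $s^n$ bins each, so that*

$$H(\bar x\mid\bar Z_{\rm new})\le H(\bar x\mid\bar Z\bar Y).$$

**Proof.** Let $L$ be the list of labels of the simulated values $\tilde y$, $y\in Y$. By Lemma 1,

$$H(\bar x\mid\bar Z\bar Y)=H(\bar x\mid\bar Z,L)\ge H(\bar x\mid\bar Z,L,\rho).$$

Fix a value of $\rho$ at which the conditional entropy is at most its average. This does not change the distribution of the attributes. Each entry of $L$ is now a constant or a function of a single $z\in Z$. Append each non-constant entry to the label of that $z$. $\square$

**Lemma 3.** *Let $\delta$ be a positive non-increasing function. For every $m$ there is $B$, depending only on $n$, $m$ and $\delta$, such that every discretization of size at most $m$ has a refinement of size at most $B$ with*

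$$I\bigl(\bar a_i;\bar A_i\mid\overline{\pi(a_i)}\bigr)\le\delta(m_i)\qquad(i=1,\dots,n),\tag{3}$$

*where $m_i$ is the final number of bins of $a_i$.*

**Proof.** We prove by induction on $i$ the same statement for the first $i$ attributes, with a bound $B_i(m)\ge m$. We may take $B_1(m)=m$.

For the inductive step, keep the bins of $a_i$ fixed and repeat the following round.

1. Refine $a_1,\dots,a_{i-1}$, by the inductive hypothesis, so that (3) holds for them.
2. If (3) holds for $a_i$, stop. Otherwise apply Lemma 2 with $x=a_i$ and $Y=A_i\setminus\pi(a_i)$.

The entropy $H(\bar a_i\mid\overline{\pi(a_i)})$ is initially at most $\log m$, and refinements of the parents never increase it. Each application of Lemma 2 lowers it by more than $\delta(m)$. So the procedure stops within $\lceil m/\delta(m)\rceil+1$ rounds. Define $B_i(m)$ by applying the map $s\mapsto B_{i-1}(s)^n$ that many times to $m$. $\square$

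By (1), Lemma 3 with $\delta\equiv\varepsilon/n$ already shows that $M_D(m,\varepsilon)$ is finite. The variable accuracy is needed for arbitrary data.

**Proof of Theorem 2.** Put $\Delta=\Delta_D(p)$. By (1), there is a network $P$ with $\mathrm{KL}(p\|P)=\Delta$. Let $1/\eta=5n\lceil1/\varepsilon\rceil$, and apply Lemma 3 to $P$ with

$$\delta(s)=\eta^2(\eta/s)^{2/\eta}.$$

For fixed $n$, the resulting bound is primitive recursive in $m$ and $1/\eta$. By data processing, $\mathrm{KL}(\bar p\|\bar P)\le\Delta$.

Consider the following functions of the labels:

$$f_i=\bar P(\bar a_i\mid\bar A_i),\qquad g_i=\bar P(\bar a_i\mid\overline{\pi(a_i)}),\qquad Q_i=(1-\eta)g_i+\eta/m_i .$$

The product $\prod_iQ_i$ is a network on $D$. Hence (1) gives

$$\Delta_D(\bar p)\le \mathrm{KL}(\bar p\|\bar P)+\sum_i\mathbb E_{\bar p}\log(f_i/Q_i).\tag{4}$$

Let $E_i$ be the event $g_i<(1-\eta)f_i$. By (3) and Pinsker's inequality, $\eta\bar P(E_i)\le\sqrt{\delta(m_i)}$, so $\bar P(E_i)\le(\eta/m_i)^{1/\eta}$. Data processing for the indicator of $E_i$ gives $\bar p(E_i)\log(1/\bar P(E_i))\le\Delta+1$. Therefore

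$$\bar p(E_i)\log(m_i/\eta)\le\eta(\Delta+1).$$

We always have $f_i/Q_i\le m_i/\eta$. Outside $E_i$ we have $\log(f_i/Q_i)\le-2\log(1-\eta)\le4\eta$. Thus the right side of (4) is at most $\Delta+n\eta(\Delta+5)\le(1+\varepsilon)\Delta+\varepsilon$. $\square$

## 5. Graphs of higher order

**Proof of Theorem 3.** Let $N=2^\ell$. Let $s,t$ be independent and uniform in $\mathbb F_2^\ell$, and put $f=\langle s,t\rangle$. The matrix $((-1)^{\langle s,t\rangle})$ has operator norm $\sqrt N$, so its sum over a rectangle $S\times T$ has absolute value at most $\sqrt{N|S||T|}$. Suppose that the values of $s$ and of $t$ are each divided into at most $M$ bins. Summing over the rectangles, the Cauchy–Schwarz inequality and (2) give

$$H(f\mid\bar s,\bar t)\ge1-M/\sqrt N.\tag{5}$$

By Proposition 1, (a) or (b) fails for some $x$. Put $Z=\pi(x)$. In both constructions below, attributes not mentioned are constant, and initial labels not mentioned are trivial.

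If (a) fails, take the two treks of Proposition 1, ending in $z_1$ and $z_2$. The top of the first trek draws $s$, which is copied along that trek. The second trek carries $t$ in the same way. Thus $z_1=s$, $z_2=t$ and $y=(s,t)$. Put $x=f$, and give both $x$ and $y$ the initial label $f$.

If (b) fails, take $y\to w\leftarrow z$ with $w,z\in Z$ and $y\notin Z$. Let $z=s$, and let $y$ be an independent fair bit. The attribute $w$ draws $t$ and takes the value $(t,v)$, where $v=f+y$. Put $x=f$, which is a function of $z$ and $w$. Give $x,y,w$ the initial labels $f,y,v$. The bit $v$ is independent of $(s,t)$, so (5) applies conditionally on $v$.

In both cases, every refinement of size at most $M$ has $H(f\mid\bar Z)\ge1-M/\sqrt N$, while $\bar y\bar Z$ determines $f$. So $I(\bar x;\bar y\mid\bar Z)\ge1-M/\sqrt N$. Since $Z$ *d*-separates $x$ from $y$, Theorem 1 completes the proof. $\square$

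## 6. The number of bins

The proof of Lemma 3 has one nested loop per attribute. We show that nesting of unbounded depth cannot be avoided. In our networks, information in the labels of a child and of a neighbour forces an attribute to reveal a longer string. The chain of such steps is very long, so the error must not accumulate along it.

### 6.1. A forcing step

Let $\mathbb F$ be a field with $k\ge20$ elements. A *table of length $\ell$* is a pair $T=(\alpha,\beta)$ of vectors in $\mathbb F^\ell$. Its *shares* are the vectors $T[i]=\alpha+i\beta$ for $i\in\mathbb F$. The shares of a uniform table are uniform and pairwise independent.

The *check* of two tables of equal length is

$$G(T,T')=\bigl(\langle\alpha,\alpha'\rangle,\langle\alpha,\beta'\rangle,\langle\beta,\alpha'\rangle,\langle\beta,\beta'\rangle\bigr)\in\mathbb F^4 .$$

For $g\in\mathbb F^4$, put $g[i,i']=g_1+i'g_2+ig_3+ii'g_4$. Then $G(T,T')[i,i']=\langle T[i],T'[i']\rangle$. Two distinct elements of $\mathbb F^4$ give equal values on at most a fraction $2/k$ of the pairs $(i,i')$.

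We say that $V$ *determines $W$ with error $\gamma$* if some function of $V$ equals $W$ with probability at least $1-\gamma$.

**Lemma 4.** *Let $(z,c,s)$ and $(z',c',s')$ be independent triples of finite random variables. Assume the following for the first triple, and the same for the second.*

1. *The variable $z$ determines a label $\bar z$ and a uniform table $T$ of length $\ell$.*
2. *The variable $c\in\mathbb F\cup\{*\}$ is independent of $z$, and $\Pr[c=i]\ge1/(2k)$ for all $i\in\mathbb F$.*
3. *The variable $s\in\mathbb F^\ell$ satisfies $\Pr[e(z)>1/10]\le\theta$, where*
$$e(z)=\frac1k\sum_{i\in\mathbb F}\Pr\bigl[s\ne T[i]\bigm| z,\ c=i\bigr].$$

*Let $\hat G$ be a random variable with $\Pr[\hat G\ne G(T,T')]\le\varphi$ and $I(\hat G;c,s,c',s'\mid\bar z,\bar z')\le\varepsilon$. Then $\bar z$ determines $T$ with error $18\theta+48\varphi+24\sqrt\varepsilon$.*

**Proof.** Write $G=G(T,T')$ and $W=(c,s,c',s')$. Mark by the subscript $\circ$ a copy of all the variables that has the same labels $\bar z,\bar z'$ and is conditionally independent of the original given these labels.

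By Pinsker's inequality, the distributions of $(\hat G,W)$ and $(\hat G,W_\circ)$ are within total variation $\sqrt\varepsilon$. So those of $(G,W)$ and $(G,W_\circ)$ are within $\sqrt\varepsilon+2\varphi$.

Define a test $\psi(g,W)\in[0,4]$ as follows. It is zero if $c=*$ or $c'=*$. If $(c,c')=(i,i')\in\mathbb F^2$, then

$$\psi(g,W)=\frac{\mathbf 1\bigl[\langle s,s'\rangle=g[i,i']\bigr]}{k^2\Pr[c=i]\Pr[c'=i']}.$$

Put $\Psi(g;z,z')=\mathbb E[\psi(g,W)\mid z,z']$. By assumption 2, this is the average over $(i,i')\in\mathbb F^2$ of the probability that $\langle s,s'\rangle=g[i,i']$, given $z$, $z'$, $c=i$ and $c'=i'$. In particular it lies in $[0,1]$. Since $(G,W)$ and $(G_\circ,W_\circ)$ have the same distribution,

$$\mathbb E\bigl[\Psi(G_\circ;z_\circ,z'_\circ)-\Psi(G;z_\circ,z'_\circ)\bigr]\le4(\sqrt\varepsilon+2\varphi).\tag{6}$$

The difference inside the expectation is always at least $-1$, and it vanishes when $G=G_\circ$. Suppose that $G\ne G_\circ$ and that both $e(z_\circ)$ and $e'(z'_\circ)$ are at most $1/10$. Then the first term is at least $4/5$ and the second is at most $1/5+2/k$, so the difference is at least $1/2$. The left side of (6) is therefore at least $\frac12\Pr[G\ne G_\circ]-3\theta$. Hence

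$$\Pr[G\ne G_\circ]\le\gamma:=6\theta+16\varphi+8\sqrt\varepsilon .$$

It follows that the most likely value of $G$ given $(\bar z,\bar z')$ is wrong with probability at most $\gamma$. Since $z$ and $z'$ are independent, the pair $(z_\circ,z')$ has the same distribution and the same labels as $(z,z')$. Thus

$$\Pr[G(T,T')\ne G(T_\circ,T')]\le2\gamma .$$

The table $T'$ is uniform and independent of $(T,T_\circ)$. So whenever $T\ne T_\circ$, these two checks differ with probability at least $1-1/k$. Hence $\Pr[T\ne T_\circ]\le3\gamma$, and the most likely value of $T$ given $\bar z$ is wrong with probability at most $3\gamma$. $\square$

### 6.2. The graphs

Let $D_0$ be a complete DAG on three attributes. Two of them have *level* $0$, and the third is their common *selector*.

Suppose that $D_h$ has $b$ attributes of level $h$. To form $D_{h+1}$, take $b+1$ disjoint copies of $D_h$. For each pair of copies, add one attribute of level $h+1$ with three parents:

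- two *main parents*, which are attributes of level $h$, one from each of the two copies;
- a new root, its selector, which has no other child.

Choose the main parents so that each attribute of level $h$ is used exactly once.

**Lemma 5.** *Every $D_h$ has order at most one.*

**Proof.** The DAG $D_0$ has no non-adjacent pairs. In $D_{h+1}$ the copies of $D_h$ are ancestral sets, so pairs within one copy are covered by induction. Any other non-adjacent pair without an attribute of level $h+1$ has no common ancestor, and the empty set *d*-separates it.

Let $x$ have level $h+1$, main parents $z,z'$ and selector $c$. Let $y$ be non-adjacent to $x$. The set consisting of $y$ and its ancestors meets at most one of the two copies containing $z$ and $z'$. Suppose that it avoids the copy of $z'$.

Consider the moral graph of the smallest ancestral set containing $x$ and $y$. In it, the set consisting of $x$, $c$, $z'$ and the ancestors of $z'$ has $z$ as its only outside neighbour. Hence $z$ *d*-separates $x$ from $y$. $\square$

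### 6.3. The networks

Fix $r\ge0$ and $t\ge2$. Let $k\ge10^4\cdot49^r$ be a prime, chosen independently of $t$, and let $D=D_{r+1}$.

Put $\ell_0(u)=2^{u+2}$. For $h\ge1$, put $\nu_h(0)=0$, $\ell_h(0)=4$ and

$$\nu_h(u+1)=\nu_h(u)+\tfrac12\,\ell_{h-1}(\nu_h(u)),\qquad \ell_h(u+1)=2\,\ell_{h-1}(\nu_h(u)).\tag{7}$$

Every $\ell_h(u)$ is a power of two and is at least $4$. Moreover,

$$\ell_h(u)\ge2F_h(u).\tag{8}$$

This is clear for $h=0$. Assume it for $h-1$. Then $\nu_h(1)=2=F_h(1)$ and $\nu_h(u+1)\ge F_{h-1}(\nu_h(u))$, so $\nu_h(u)\ge F_h(u)$ for $u\ge1$. Now (7) gives (8) for $u\ge2$, and the cases $u=0,1$ are immediate.

Put $J_r=t$ and $J_{h-1}=\nu_h(J_h)$. The value of an attribute $z$ of level $h\le r$ is a list of tables $T_0(z),\dots,T_{J_h}(z)$, where $T_u(z)$ has length $\ell_h(u)$. We write $z[i]=(T_u(z)[i])_{u\ge1}$. When convenient, we regard a table of length $\ell$ as a vector of length $2\ell$.

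Each such attribute is assigned a *position* in $\mathbb F\cup\{*\}$, which is a function of its selector. It is also assigned another attribute, its *source*.

**Level 0.** The two attributes $y,z$ of level $0$ in a copy of $D_0$ are each other's sources. Their selector is uniform on $\{y,z\}\times\mathbb F$. When it equals $(z,i)$, the position of $z$ is $i$ and that of $y$ is $*$. In this case, draw $z$ uniformly and set

$$T_{u-1}(y)=T_u(z)[i]\qquad(1\le u\le J_0).\tag{9}$$

Draw the last table of $y$ uniformly and independently. The case $(y,i)$ is symmetric. Since $D_0$ is complete, this distribution is a network on $D_0$.

**Levels $1\le h\le r$.** Let $z$ have main parents $y,y'$, and declare $y$ its source. The selector $c$ of $z$ is uniform on $\mathbb F$ and is the position of $z$.

For $1\le j\le J_{h-1}$, put $g_j=G(T_j(y),T_j(y'))$, with one exception: if the two vectors of $T_j(y)$ are linearly dependent, draw $g_j$ uniformly and independently instead. For each $j$, the exception has probability at most $2/k$.

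Draw $T_0(z)$ uniformly and independently. For $u\ge1$, let $\beta_u$ be the concatenation of the $g_j$ with $\nu_h(u-1)<j\le\nu_h(u)$. Define $T_u(z)=(\alpha_u,\beta_u)$ by choosing $\alpha_u$ so that

$$T_u(z)[c]=T_{\nu_h(u-1)}(y).\tag{10}$$

The lengths agree by (7).

**Level $r+1$.** An attribute with main parents $z,z'$ takes as its value the list of checks $G(T_u(z),T_u(z'))$ for $1\le u\le t$. Its selector is constant.

**Lemma 6.** *Let $z$ have level $h\le r$, position $c$ and source $y$. Then $z$ is uniform, and each of $z$ and $y$ is independent of $c$. For $i\in\mathbb F$, the conditional distribution of $y$ given $z$ and $c=i$ depends on $z$ only through $z[i]$.*

**Proof.** For $h=0$, this follows from (9).

Let $h\ge1$. By induction, the main parents $y,y'$ are uniform. They are independent because they lie in different copies. Given $y$, the checks $g_j$ are therefore independent and uniform; the exception in their definition covers the degenerate tables. So $T_0(z)$, the list $(\beta_u)$, $c$ and $y$ are mutually independent and uniform.

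The right sides of (10) are distinct tables of $y$. Hence $z$ is uniform for each value of $c$. Given $z$ and $c=i$, the attribute $y$ is uniform subject only to the equations (10), which involve only $z[i]$. $\square$

### 6.4. Proof of Theorem 4

The initial discretization reveals all selectors, all attributes of level $r+1$, and the table $T_0$ of every other attribute. Its size is at most $k^{4t}$. Fix a refinement whose inconsistency is at most $\varepsilon=k^{-2}$.

Put $\gamma_{r+1}=0$ and $\gamma_h=480/k+48\gamma_{h+1}$. For $h\le r$ we have

$$\gamma_h\le480\cdot49^{\,r-h}/k\le1/20 .$$

For $0\le h\le r$, consider two assertions.

- $K(h,u)$: for every $z$ of level $h$, the label $\bar z$ determines $T_u(z)$ with error $\gamma_h$.
- $C(h,u)$: for every $x$ of level $h+1$, with main parents $z,z'$, the label $\bar x$ determines $G(T_u(z),T_u(z'))$ with error $\gamma_{h+1}+2/k$.

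The initial labels give $K(h,0)$ for all $h$, and $C(r,u)$ for $1\le u\le t$. By the definition of $\beta_u$, for $h,u\ge1$ we have

$$K(h,u)\ \Longrightarrow\ C(h-1,j)\quad\text{whenever }\nu_h(u-1)<j\le\nu_h(u).\tag{11}$$

We next prove that, for $1\le u\le J_h$,

$$\begin{aligned}C(0,u)\text{ and }K(0,u-1)&\ \Longrightarrow\ K(0,u),\\ C(h,u)\text{ and }K(h-1,\nu_h(u-1))&\ \Longrightarrow\ K(h,u)\qquad(h\ge1).\end{aligned}\tag{12}$$

Let $z$ have level $h$. Let $x$ be its child of level $h+1$, and let $z'$ be the other main parent of $x$. Write $c$ and $y$ for the position and the source of $z$.

The second premise of (12) provides a guess $s$, computed from $\bar y$, of the table of $y$ that appears in (9) or (10). Its error is at most $1/20$. By Lemma 6, this remains true given $c=i$, and in that case the table equals $T_u(z)[i]$. Put

$$e_i(z)=\Pr\bigl[s\ne T_u(z)[i]\bigm| z,\ c=i\bigr].$$

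By Lemma 6, $e_i$ has mean at most $1/20$ and is a function of $z[i]$. The $e_i$ are thus pairwise independent, and their average $e$ has variance at most $1/(20k)$. Chebyshev's inequality gives

$$\Pr[e(z)>1/10]\le20/k .$$

This bound does not depend on the error of the source, provided that error is at most $1/20$. For this reason errors do not accumulate as $u$ grows.

Define $c'$ and $s'$ for $z'$ in the same way. The two triples are independent, because they come from different copies of $D_h$. The pair $\{z,z'\}$ *d*-separates $x$ from the other attributes of these two copies. By Theorem 1, the guess $\hat G$ supplied by $C(h,u)$ satisfies the information hypothesis of Lemma 4. That lemma shows that $\bar z$ determines $T_u(z)$ with error

$$\frac{360}k+48\Bigl(\gamma_{h+1}+\frac2k\Bigr)+\frac{24}k=\gamma_h .$$

This proves (12).

We now show by induction on $h$ that, for every $u\le J_h$,

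$$C(h,1),\dots,C(h,u)\ \Longrightarrow\ K(h,0),\dots,K(h,u).\tag{13}$$

For $h=0$, apply (12) repeatedly. For $h\ge1$, use a second induction on $u$. Once $K(h,0),\dots,K(h,u-1)$ hold, (11) gives $C(h-1,j)$ for all $1\le j\le\nu_h(u-1)$. Statement (13) for $h-1$ then gives $K(h-1,\nu_h(u-1))$, and (12) gives $K(h,u)$.

Taking $h=r$ and $u=t$ in (13), we obtain $K(r,t)$. So the label of an attribute of level $r$ determines, with error at most $1/20$, a uniform table with $k^{2\ell_r(t)}$ possible values. That attribute has at least $\frac12k^{2\ell_r(t)}$ bins, which is at least $F_r(t)$ by (8). With Lemma 5, this proves the stated inequality.

Finally, suppose that a primitive recursive function $R(n,m,\lceil1/\varepsilon\rceil)$ were an upper bound. We may assume that $R$ is monotone. For each $r$ and all large $t$, we would then have $F_r(t)\le R(t,t^{4t},t^2)$. The right side is a single primitive recursive function of $t$, so this is impossible. $\square$

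## 7. Case study: hidden attributes

Definition 4 has a natural version for partly observed DAGs, in which one considers only observed pairs and observed separating sets. That version does not suffice. The example uses van Kampen's parity obstruction to drawing $K_5$ in the plane [19].

**Theorem 5.** *There is a DAG with a set $O$ of observed attributes, partitioned into $X$, $Y$ and $Z$, such that:*

1. *any two attributes of $O$ that are d-separated by a subset of $O$ are d-separated by at most one attribute of $O$;*
2. *$Z$ d-separates $X$ from $Y$;*
3. *for every $M$ there is a network, with binary attributes in $XY$, in which $I(X;Y\mid\bar Z)\ge1/2$ for every discretization of $Z$ of size at most $M$.*

**Proof.** *The graph.* Let $\Gamma$ be the complete graph on $\{1,\dots,5\}$ with each edge subdivided once. It has 15 vertices and 20 edges. The hidden attributes are roots: $u_v$ for each vertex $v$, $r_e$ for each edge $e$, and one further root $h$. The observed attributes are as follows.

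- The set $Y$ contains one child $y_v$ of each $u_v$.
- For each edge $e=vv'$, the set $Z$ contains two attributes $w_e^1,w_e^2$, both with parents $u_v,u_{v'},r_e$.
- Fix an order within each pair of disjoint edges of $K_5$. For every half $e$ of the first edge, every half $e'$ of the second, and all $j,j'\in\{1,2\}$, the set $X$ contains an attribute with parents $w_e^j,w_{e'}^{j'},h$.

Statement 2 is immediate. For statement 1, note that two attributes of $X$ share a hidden parent and cannot be separated within $O$. Two attributes of $YZ$ either share a hidden parent or have no common ancestor.

It remains to consider $x\in X$ and a non-adjacent attribute of $YZ$. No edge of $\Gamma$ touches both $e$ and $e'$ in the definition of $x$. So the second attribute shares parents with at most one of the two observed parents of $x$. That parent, or the empty set if there is none, *d*-separates the pair, as in Lemma 5.

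*The network.* Let $L$ be even, and let $N$ be large. The $y_v$ are independent fair bits. The root $u_v$ stores $y_v$ and a vector of $\mathbb F_2^N$, also written $u_v$, which is the sum of $L+y_v$ independent uniform unit vectors. The $r_e$ are uniform in $\mathbb F_2^N$, and $h$ is constant. For $e=vv'$, put

$$w_e^1=r_e,\qquad w_e^2=r_e+u_v+u_{v'} .$$

Each attribute of $X$ equals $B(w_e^j,w_{e'}^{j'})$, where $B(w,w')=\sum_{s<t}w_sw'_t \pmod 2$.

Let $C_{ab}$ count the chosen ordered pairs of edges of $K_5$ that have $a$ in the first edge and $b$ in the second. By bilinearity, the sum of all attributes of $X$ is $\sum_{a\ne b}C_{ab}B(u_a,u_b)$.

As $N\to\infty$ with $L$ fixed, all the chosen unit vectors are distinct with probability tending to one. In that case $B(u_a,u_b)+B(u_b,u_a)=y_ay_b$. Since $C_{ab}+C_{ba}=6$, the sum of $X$ then equals

$$f(Y)=\sum_{a<b}C_{ab}\,y_ay_b \pmod 2 .$$

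Hence $H(f\mid X)\to0$.

Every row sum of $C$ is even. A pair of edges contributes an odd amount to $\sum_{a<b}C_{ab}$ exactly when its endpoints interleave, and there are five such pairs. Consequently,

$$f(Y+\mathbf 1)=f(Y)+1.\tag{14}$$

*The labels of $Z$ barely detect this flip.* Fix one of the at most $M^{40}$ values $\zeta$ of $\bar Z$. Given the vectors $u_v$, its probability is a product over the edges $vv'$. Each factor is the normalized convolution of two indicator functions, evaluated at $u_v+u_{v'}$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of the Fourier coefficients of each factor sum to at most one. Expanding the product and averaging gives

$$\Pr[\bar Z=\zeta\mid Y]=\sum_\tau c_\tau\prod_v\lambda(\tau_v)^{L+y_v},\qquad \lambda(\tau_v)=1-2|\tau_v|/N .$$

Here $|\tau_v|$ is the Hamming weight, $\sum_\tau|c_\tau|\le1$, and $\tau=(\tau_v)$ ranges over tuples of vectors with $\sum_v\tau_v=0$.

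Fix $0<\eta<1/15$, and compare the products for $Y$ and $Y+\mathbf 1$. If $|\lambda(\tau_v)|\le1-\eta$ for some $v$, they differ by at most $2(1-\eta)^L$.

Otherwise each $\tau_v$ differs from the zero vector or the all-ones vector in fewer than $\eta N/2$ coordinates. Some coordinate is exceptional for no $v$. Since $\sum_v\tau_v=0$ in that coordinate, an even number of the $\lambda(\tau_v)$ are negative. The two products then have the same sign and differ by at most $15\eta$.

Together with (2) and (14), this yields

$$H(f\mid\bar Z)\ge1-M^{40}\bigl(15\eta+2(1-\eta)^L\bigr).$$

Choose $\eta$ and then $L$ so that the right side is at least $3/4$. Then choose $N$ so that $H(f\mid X)\le1/4$. We obtain $I(X;Y\mid\bar Z)\ge H(f\mid\bar Z)-H(f\mid X)\ge1/2$. $\square$

## 8. Conclusions

For fully observed networks, the existence of approximately consistent refinements of bounded size is decided by the graph alone. They exist for the DAGs of order at most one and for no others. Even for these DAGs, the worst-case number of bins passes through every level of the Ackermann hierarchy. A guarantee of moderate size for a discretization method must therefore restrict the graph further or make assumptions about the distribution.

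We have not determined the exact level of the hierarchy for a given DAG. We have also not classified the individual *d*-separation statements that survive bounded discretization in a DAG of higher order, or the partly observed DAGs. Theorem 5 suggests that these classifications involve topological obstructions.
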